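# The Discrimination Capacity of Continuous Sequences with Distribution Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple classification, a testing sequence must be assigned to one of $M$ training sequences whose generating distributions are unknown. Zhu and Zhou proved that tests based on the maximum mean discrepancy (MMD) are exponentially consistent for continuous sequences with distribution uncertainty, and asked for converse results. Their error bounds grow linearly in $M$. We determine exactly how fast $M$ can grow with the sample size $n$.

Let the classes be $\Delta$-separated in MMD, let the uncertainty radius be $\delta<\Delta/2$, and let each training sequence have length $\alpha n$. The maximal error probability can vanish with $M=e^{nR}$ classes if $R<\alpha\Gamma$ and cannot if $R>\alpha\Gamma$, where $\Gamma$ is an explicit minimum of a divergence between ternary distributions. Without uncertainty, $\Gamma=-\log(1-\Delta/\sqrt2)$. For small $\Delta$, the capacity is of order $\Delta$, whereas the earlier bound guarantees a rate of order at most $\Delta^4$. Sequential and two-phase tests do not increase the capacity, and a null hypothesis does not decrease it. The minimum-MMD test attains it only when $\delta=0$. We give a test that always attains it and whose average error and false alarm probabilities decay exponentially, uniformly over all $M$.

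## I. Introduction

When the generating distributions are known, the error probabilities of hypothesis testing decay exponentially at rates that have long been understood [1]. In statistical classification, each distribution is known only through a training sequence. For finite alphabets, Gutman [2] found optimal fixed-length tests, and sequential tests were analyzed in [3], [4]. Hsu and Wang [5] added distribution uncertainty, under which the testing distribution is only close to the matching training distribution.

For continuous sequences, Li *et al.* [6] used the MMD metric [7] to construct a fixed-length test. They also introduced the *discrimination capacity*, the largest exponential growth rate of the number of hypotheses that permits reliable decisions. They obtained lower bounds from specific tests and an upper bound from Fano's inequality. Zhu and Zhou [8] treated unequal sample sizes, sequential and two-phase tests, and a null hypothesis. They proved achievability results and left converses open. Later work gives achievable exponents for outlier testing and sequence matching [9], [10]. Minimax lower bounds for related problems with a fixed number of hypotheses appear in [11], [12]. To our knowledge, none of these works determines the discrimination capacity.

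The analysis in [8] multiplies a bound for two classes by $M-1$. With separation $\Delta$ and uncertainty radius $\delta$, it supports rates of order $\Delta^2(\Delta-2\delta)^2$. Concentration of the unsquared MMD [7] improves this to order $(\Delta-2\delta)^2$. Both arguments treat every wrong class as if it formed a worst possible pair with the true class. We show that only a bounded number of classes can be that confusable, and we compute the limit imposed by the others.

### A. Main Contributions

We first consider the simple case, which has no null hypothesis, and study the worst case over all separated tuples of distributions.

1. We determine the capacity under the maximal error probability, with a strong converse for fixed-length tests. It is the same for fixed-length, two-phase and sequential tests. It is at least $\alpha\Delta/30$, even as $\delta\uparrow\Delta/2$, where the two rates above vanish.
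2. We find the exact rates at which the minimum-MMD test of [6], [8] breaks down. This test is strictly suboptimal whenever $\delta>0$.
3. We propose an *isolation test* that achieves the capacity. Its average error probability is exponentially small for every $M$, so the capacity under that criterion is infinite.

We then consider the general case with a null hypothesis. The false alarm probability of the isolation test is exponentially small for every $M$, and the capacity is unchanged.

Several ingredients come from elsewhere. Splitting a measure into a localized part and a remainder is the concentration-compactness idea of Lions [13], used in large deviations by Mukherjee and Varadhan [14]. Training points that lie close to many queries are known as hubs [15]. We use Finner's form [16] of the Loomis–Whitney inequality. Once the hard instances are constructed, our converse is the standard change of measure for locating one unusual sequence among many, as in pulse-position signaling [17].

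### B. Organization of the Rest of the Paper

Section II formulates the problem. Sections III and IV treat the simple and general cases. Section V evaluates the formulas, and Section VI concludes. The proofs are in the appendices.

### Notation

Logarithms are natural and $[M]=\{1,\dots,M\}$. The alphabet is $\mathcal X=\mathbb R^m$ for a fixed $m$, and $\mathcal P(\mathcal X)$ is the set of distributions with densities. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $d(p\|q)$ for its binary version. The restriction of a measure $\mu$ to a set $A$ is $\mu|_A$, the point mass at $x$ is $e_x$, and $z_+=\max\{z,0\}$.

## II. Problem Formulation

### A. Simple Case

Fix $\alpha>0$, $\Delta\in(0,\sqrt2)$ and $\delta\in[0,\Delta/2)$, and put
$$\gamma:=\Delta/\sqrt2 .$$
We use the model of [8] with MMD balls as uncertainty sets:
$$\mathcal S_\delta(P):=\{Q\in\mathcal P(\mathcal X):\mathrm{MMD}(P,Q)\le\delta\}.$$
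Let $\mathcal P_M$ be the set of tuples $\mathbf P=(P_1,\dots,P_M)\in\mathcal P(\mathcal X)^M$ with $\mathrm{MMD}(P_i,P_j)\ge\Delta$ for all $i\ne j$.

At time $t$, a test has seen $t$ testing samples from $Q$ and $\alpha t$ training samples from each $P_j$, all independent. As in [8], we ignore rounding. Under hypothesis $\mathrm H_i$, we have $Q\in\mathcal S_\delta(P_i)$. A test consists of a stopping time $\tau$ and a decision $\phi$, and it does not know $\mathbf P$ or $Q$. Its error probabilities are
$$\beta_i:=\sup_{Q\in\mathcal S_\delta(P_i)}\Pr\{\phi\ne \mathrm H_i\},\qquad
\beta_{\max}:=\sup_{\mathbf P\in\mathcal P_M}\max_{i}\beta_i,\qquad
\beta_{\rm av}:=\sup_{\mathbf P\in\mathcal P_M}\frac1M\sum_{i}\beta_i .$$

A test has *length* $n$ if $\mathsf E[\tau]\le n$ in every admissible instance. It is *fixed-length* if $\tau=n$, and it has *rate* $R$ if $M=\lceil e^{nR}\rceil$. The capacity $C$ is the supremum of the rates for which some sequence of tests of length $n$ has $\beta_{\max}\to0$.

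The cluster distances of [8] satisfy $D_1\ge(\Delta-\delta)^2$ and $D_2\le\delta^2$ here. The proof of [8, Theorem 1] therefore gives
$$\beta_{\max}\le(M-1)e^{-nR_0},\qquad R_0:=\frac{\Delta^2(\Delta-2\delta)^2}{32(1+2/\alpha)}, \tag{1}$$
so that $C\ge R_0$.

### B. General Case

Under the additional null hypothesis $\mathrm H_{\rm r}$, we have $Q\in\mathcal S_\delta(P_0)$ for some $P_0$ at distance at least $\Delta$ from every $P_j$. The false alarm probability $\mathrm P_{\rm FA}$ is the supremum of $\Pr\{\phi\ne\mathrm H_{\rm r}\}$ over all such instances. The capacity $\bar C$ is defined like $C$, with the further requirement that $\mathrm P_{\rm FA}\to0$.

### C. MMD Metric

Fix a positive definite kernel $k(x,y)=\kappa(x-y)$. We assume that $\kappa$ is continuous, is nonnegative, vanishes at infinity, and has $\kappa(0)=1$. This covers the Gaussian kernel used in [8], as well as the Laplace and Matérn kernels.

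For finite signed measures, define
$$\langle\mu,\nu\rangle:=\iint k\,d\mu\,d\nu,\qquad \|\mu\|^2:=\langle\mu,\mu\rangle,\qquad k\mu(x):=\langle\mu,e_x\rangle .$$
Then $\mathrm{MMD}(P,Q)=\|P-Q\|$ and $\|\mu\|\le|\mu|(\mathcal X)$. Nonnegative measures have nonnegative inner products. The norm is therefore monotone on them, and
$$\|\mu-\nu\|^2\le\|\mu\|^2+\|\nu\|^2\qquad(\mu,\nu\ge0). \tag{2}$$

Let $N=\alpha n$, and let $\hat Q,\hat P_1,\dots,\hat P_M$ be the empirical distributions at time $n$. The unbiased statistic $\mathrm{MMD}^2(X^n,Y_j^N)$ used in [8] differs from $\|\hat Q-\hat P_j\|^2$ by at most $\frac1{n-1}+\frac1{N-1}$.

## III. Main Results for the Simple Case

For probability vectors $\mathbf a,\mathbf b$ on $\{1,2,3\}$, let
$$\Psi(\mathbf a,\mathbf b):=\sqrt{(a_1-b_1)^2+(a_2-b_2)^2+a_3^2+b_3^2},$$
and define
$$\Gamma:=\min\big\{D(\mathbf a\|\mathbf b):\ a_3\le\delta,\ \ b_3\ge\gamma,\ \ \Psi(\mathbf a,\mathbf b)\ge\Delta\big\}. \tag{3}$$
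Let $\Gamma_\zeta$ be the same minimum with each of the three constraints relaxed by $\zeta$. By compactness and lower semicontinuity, the minima are attained and $\Gamma_\zeta\uparrow\Gamma$ as $\zeta\downarrow0$. We will show that $C=\alpha\Gamma$ for every kernel in our class.

**Proposition 1.**

1. If $\delta=0$, then $\Gamma=d(0\|\gamma)=-\log(1-\gamma)$. If $\delta>0$, then $\Gamma>d(\delta\|\gamma)$.
2. We always have $d(\delta\|\gamma)\ge\Delta/30$.
3. If $\Delta\le2/3$, then $\Gamma\le d(\delta\|\gamma)+\frac32\Delta^2$.

The proof is in Appendix B.

### A. Minimum-MMD Test

#### 1) Test Design and Asymptotic Intuition

The fixed-length test of [6], [8] chooses the index that minimizes $\mathrm{MMD}^2(X^n,Y_j^N)$.

The region where the testing distribution is concentrated has room for only a bounded number of separated distributions. Every other class must have a piece of norm at least about $\gamma$ outside this region. Such a class can beat the true one only if its training sequence undersamples that piece, reducing it from $\gamma$ to $\delta$. This costs at least $d(\delta\|\gamma)$ per training sample.

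#### 2) Theoretical Results and Discussions

An error probability has *threshold* $R^*$ if it decays exponentially at every rate below $R^*$ and tends to one at every rate above $R^*$.

**Theorem 1.** For the minimum-MMD test:

1. $\beta_{\max}$ has threshold $\alpha\, d(\delta\|\gamma)$.
2. If $2\delta<\gamma$, then $\beta_{\rm av}$ decays exponentially in $n$, uniformly in $M$.
3. If $2\delta>\gamma$, then $\beta_{\rm av}$ has threshold $\alpha\, d\big(\sqrt{\gamma(2\delta-\gamma)}\,\big\|\,\gamma\big)$.

The proof is in Appendix C.

Part 1 shows exactly how far the rate in (1) can be improved without changing the test. The threshold is linear in $\alpha$, whereas $R_0$ saturates. Parts 2 and 3 reveal a transition at $\delta=\Delta/(2\sqrt2)$, strictly before the uncertainty sets can meet. Beyond this point, one atypical training sequence can attract the testing sequences of almost all classes.

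### B. Isolation Test

#### 1) Test Design and Asymptotic Intuition

Fix a resolution $\eta$ with
$$0<\eta\le(\Delta-2\delta)/25. \tag{4}$$
Let $J=\lceil\eta^{-2}\rceil$, and choose $r$ such that $\kappa(z)\le\eta^2/2$ for $|z|\ge r$. For a probability measure $T$, define the nested *windows*
$$A_0(T):=\{x:kT(x)>\eta^2\},\qquad A_{s+1}(T):=\{x:\mathrm{dist}(x,A_s(T))<r\}.$$

The test uses the windows $A_s=A_s(\hat Q)$ of the testing sequence. It compares distributions through the pseudometric
$$\varrho(T,T'):=\max_{0\le s\le J}\max\Big\{\big\|(T-T')|_{A_s}\big\|,\ \Big|\,\|T|_{A_s^c}\|-\|T'|_{A_s^c}\|\,\Big|\Big\}.$$
Thus the parts inside a window are compared in MMD, and the parts outside it are compared only by their norms. An index $j$ is *accepted* if
$$\|\hat P_j-\hat Q\|\le\delta+2\eta\qquad\text{and}\qquad \varrho(\hat P_j,\hat P_{j'})>3\eta\ \text{ for all }j'\ne j. \tag{5}$$
The test outputs $\mathrm H_j$ if $j$ is the only accepted index. Otherwise it outputs $\mathrm H_{\rm r}$, which counts as an error in the simple case.

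A wrong class satisfies the first condition in (5) only through a large deviation. If there are enough classes for this deviation to occur, then slightly smaller deviations of the same kind occur many times. A wrong class that looks right is therefore very unlikely to be isolated. The true class is isolated unless there are enough other classes for one of them to imitate it.

#### 2) Theoretical Results and Discussions

**Theorem 2.** There are $c>0$ and $n_0$, depending only on $(\kappa,\alpha,\eta)$, such that the isolation test satisfies the following for all $n\ge n_0$ and all $M\ge2$.

1. Under $\mathrm H_i$, the probability of outputting some $\mathrm H_j$ with $j\in[M]\setminus\{i\}$ is at most $e^{-cn}$.
2. $\beta_{\rm av}\le e^{-cn}$.
3. $\beta_{\max}\le e^{-cn}+M(N+1)^3e^{-N\Gamma_{9\eta}}$.

In particular, at every rate $R<\alpha\Gamma$, the test is exponentially consistent for sufficiently small $\eta$.

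The proof is in Appendix D.

Parts 1 and 2 place no restriction on $M$. Above the capacity, the test still labels all but an exponentially small fraction of the classes reliably. On the remaining classes, it may abstain but is unlikely to give a wrong label. By Proposition 1 and Theorem 1, it supports strictly larger rates than the minimum-MMD test whenever $\delta>0$.

### C. Converse for Fixed-Length, Sequential and Two-Phase Tests

#### 1) Construction and Asymptotic Intuition

In (3), letters 1 and 2 represent two locations shared by all classes. Letter 3 represents a location private to each class. The true class has weights $\mathbf a$, and all other classes have weights $\mathbf b$.

The constraint $b_3\ge\gamma$ separates the wrong classes from each other, and $\Psi\ge\Delta$ separates them from the true class. Since $a_3\le\delta$, the uncertainty can erase the private location from the testing distribution. The testing sequence then carries no information about the true index.

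#### 2) Theoretical Results and Discussions

**Theorem 3.** Let $R>\alpha\Gamma$. Every sequence of tests of length $n$ and rate $R$ satisfies
$$\liminf_{n\to\infty}\beta_{\max}\ge1-\frac{\alpha\Gamma}{R}.$$
For fixed-length tests, $\beta_{\max}\to1$ exponentially fast. Both statements also hold for tests that may output $\mathrm H_{\rm r}$. Together with Theorem 2, they give
$$\boxed{C=\alpha\Gamma .}$$

The proof is in Appendix E.

For fixed $M$, sequential and two-phase tests improve the achievable exponents in [8]. Theorem 3 shows that they cannot improve the growth rate of the number of classes.

## IV. Main Results for the General Case

The isolation test already has the output $\mathrm H_{\rm r}$, so we use it without change.

**Theorem 4.** With $c$ and $n_0$ as in Theorem 2, the isolation test satisfies $\mathrm P_{\rm FA}\le e^{-cn}$ for all $n\ge n_0$ and all $M\ge 2$. Consequently, $\bar C=C=\alpha\Gamma$.

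The proof is in Appendix F.

The achievable exponents in [8] show a penalty for not knowing whether the null hypothesis is true. There is no such penalty in capacity.

The second condition in (5) is what makes the false alarm bound independent of $M$. The fixed-length test of [8] declares a match whenever the smallest MMD statistic is below a fixed $\lambda>0$. Appendix F shows that its false alarm probability tends to one at every rate above $-\alpha\log(1-\gamma)$, for every $\lambda$.

## V. Numerical Results

The table evaluates the formulas for $\alpha=1$, in nats per testing sample. The intervals for $C$ come from Proposition 1.

| $\Delta$ | $\delta$ | $R_0$ in (1) | Minimum-MMD threshold, $\beta_{\max}$ | Capacity $C$ | Minimum-MMD threshold, $\beta_{\rm av}$ |
|---|---|---|---|---|---|
| 0.6 | 0 | $1.35\times10^{-3}$ | 0.552 | 0.552 | $\infty$ |
| 0.1 | 0 | $1.04\times10^{-6}$ | 0.0733 | 0.0733 | $\infty$ |
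| 0.1 | 0.02 | $3.75\times10^{-7}$ | 0.0268 | $(0.0268,\,0.0419)$ | $\infty$ |
| 0.1 | 0.04 | $4.17\times10^{-8}$ | 0.0084 | $(0.0084,\,0.0235)$ | 0.0201 |

In every row, the average error probability of the isolation test vanishes at all rates.

## VI. Conclusion

We determined the worst-case discrimination capacity of continuous sequences under MMD separation and uncertainty. It is unaffected by sequential sampling or by a null hypothesis, and the minimum-MMD test attains it only without uncertainty. For the average error and false alarm probabilities, the dependence on the number of classes can be removed entirely.

Several questions remain. We did not optimize $c$ or $n_0$, and the value of $n_0$ given by the proof is large. The best error exponent at a positive rate is open, as is the boundary case $2\delta=\gamma$ in Theorem 1. Our compactness argument also requires a fixed kernel and dimension, and it would be interesting to let them vary with $n$.

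## Appendix

### A. Preliminaries

Throughout, $\eta$ satisfies (4), $\min\{n,N\}\ge4/\eta^2$, and
$$\xi:=\exp\{-\min\{n,N\}\eta^2/8\}.$$

If $\sigma,\sigma'$ are nonnegative measures of norm one, then every signed measure $\mu$ satisfies
$$\langle\mu,\sigma\rangle_+^2+\langle-\mu,\sigma'\rangle_+^2\le\|\mu\|^2. \tag{6}$$
Indeed, call the two positive parts $x$ and $y$. By (2), $x^2+y^2=\langle\mu,x\sigma-y\sigma'\rangle\le\|\mu\|\sqrt{x^2+y^2}$.

The first lemma collects standard tools.

**Lemma 1.** Let $\hat P$ be the empirical distribution of $N\ge 4/\eta^2$ i.i.d. samples from $P$.

(a) For every Borel set $A$, $\Pr\{\|(\hat P-P)|_A\|>\eta\}\le e^{-N\eta^2/8}$.

(b) If $0\le f\le1$ and $\int f\,dP\ge q>p\ge0$, then $\Pr\{\int f\,d\hat P\le p\}\le e^{-Nd(p\|q)}$.

(c) If $W$ is a channel from $\mathcal X$ to four letters, then $\Pr\{D(\hat PW\|PW)\ge z\}\le(N+1)^3e^{-Nz}$.

(d) In a product of $B\ge2$ probability spaces, let $E_b$ be an event that does not depend on the $b$-th coordinate, for each $b\in[B]$. Then $\Pr(\bigcap_bE_b)\le\prod_b\Pr(E_b)^{1/(B-1)}$.

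*Proof.* In (a), the norm has mean at most $N^{-1/2}\le\eta/2$ and bounded differences $2/N$, so McDiarmid's inequality [18] applies. Part (b) is Hoeffding's inequality [19], and (d) is Finner's inequality [16].

For (c), pass the samples independently through $W$, and let $S$ be the type of the output. Then $\hat PW$ is the conditional mean of $S$ given the samples. There are at most $(N+1)^3$ types, and each type $s$ has probability at most $e^{-ND(s\|PW)}$. Jensen's inequality gives
$$\mathsf E\,e^{ND(\hat PW\|PW)}\le\mathsf E\,e^{ND(S\|PW)}\le(N+1)^3 .$$
Markov's inequality completes the proof. ∎

The second lemma contains the geometric step.

**Lemma 2.** There is an integer $L=L(\kappa,\eta)$ such that the following hold for every probability measure $T$, with $A_s=A_s(T)$.

(a) The subprobability measures on $A_J$ can be partitioned into at most $L$ cells of $\|\cdot\|$-diameter at most $\eta$.

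(b) Every probability measure $P$ satisfies $\|P|_{A_s^c}\|\le\|P-T\|+\eta$ for all $s\ge0$.

(c) For every $M$ and $\mathbf P\in\mathcal P_M$, the exceptional set
$$\mathcal E(T):=\{j\in[M]:\|P_j|_{A_J^c}\|<\gamma-\eta\}$$
has at most $L$ elements.

(d) For each $j\notin\mathcal E(T)$, there is a nonnegative measure $\sigma$ of norm one with $\langle P_j,\sigma\rangle\ge\gamma-\eta$ and $\langle T,\sigma\rangle\le\eta$.

*Proof.* (a) If $x\in A_0$, the open ball of radius $r$ around $x$ has $T$-mass greater than $\eta^2/2$. A maximal $2r$-separated subset of $A_0$ thus has at most $2/\eta^2$ points. Hence $A_J$ is covered by that many balls of radius $(J+2)r$.

By continuity of $\kappa$, we can split $A_J$ into at most $L_0=L_0(\kappa,\eta)$ Borel pieces, within each of which $\|e_x-e_y\|\le\eta/4$. Classify measures by the masses of these pieces, rounded down to multiples of $\eta/(2L_0)$. Collapsing each piece to a point moves a measure by at most $\eta/4$. Two measures in one cell are therefore within $\eta/4+\eta/2+\eta/4=\eta$.

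(b) Let $\nu=P|_{A_s^c}$. Since $kT\le\eta^2$ outside $A_0$,
$$\|\nu\|^2\le\langle P,\nu\rangle\le\|P-T\|\,\|\nu\|+\eta^2 .$$
If $\|\nu\|\ge\eta$, divide by $\|\nu\|$. Otherwise the claim is trivial.

(c) Suppose that distinct $i,j\in\mathcal E(T)$ have $P_i|_{A_J}$ and $P_j|_{A_J}$ in the same cell. Then (2) gives $\|P_i-P_j\|<\eta+\sqrt2(\gamma-\eta)<\Delta$, a contradiction.

(d) Take $\sigma=\nu/\|\nu\|$ with $\nu=P_j|_{A_J^c}$. Then $\langle P_j,\sigma\rangle\ge\|\nu\|\ge\gamma-\eta$ and $\langle T,\sigma\rangle\le\eta^2/(\gamma-\eta)\le\eta$. ∎

**A counting bound.** Define the events
$$\mathcal B_i:=\big\{\exists j:\ \|\hat P_j-P_j\|>\eta\ \text{ and }\ i\in\mathcal E(\hat P_j)\big\}.$$
They depend only on the training sequences. Each $j$ satisfies the first condition with probability at most $\xi$, and then accounts for at most $L$ indices $i$. Hence, for every $M$,
$$\frac1M\sum_{i}\Pr(\mathcal B_i)\le L\xi. \tag{7}$$

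**Building blocks for the converses.** Fix $\zeta\in(0,1)$. Let $G_{-1},G_0,G_1,\dots$ be translates of the uniform distribution on a small ball, with disjoint supports. If the ball is small and the translates are far apart, then $\|G_j\|^2\ge1-\zeta$ and $\langle G_i,G_j\rangle\le\zeta$ for $i\ne j$. Moreover $\|G_j\|<1$, because $\kappa(z)=1$ for some $z\ne0$ would make $\kappa$ periodic.

Let $U$ be uniform on a ball so large that $\|U\|^2\le\min\{\zeta^2,1-\|G_0\|^2\}$. By (2) and by expanding the square,
$$\|G_j-U\|\le1,\qquad \Big|\,\big\|wU+\textstyle\sum_jw_jG_j\big\|^2-\sum_jw_j^2\,\Big|\le4\zeta\quad\text{if }\ |w|+\sum_j|w_j|\le2. \tag{8}$$

### B. Proof of Proposition 1

For a feasible pair in (3), data processing gives $D(\mathbf a\|\mathbf b)\ge d(a_3\|b_3)\ge d(\delta\|\gamma)$. The pair $\mathbf a=(1,0,0)$, $\mathbf b=(1-\gamma,0,\gamma)$ is always feasible. This shows that $\Gamma<\infty$ and settles the case $\delta=0$.

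For $\delta>0$, equality would require $a_3=\delta$, $b_3=\gamma$, and $(a_1,a_2)$ proportional to $(b_1,b_2)$. Then
$$\Psi^2\le(\gamma-\delta)^2+\delta^2+\gamma^2=\Delta^2-2\delta(\gamma-\delta)<\Delta^2,$$
which is infeasible. Since the minimum is attained, part 1 follows.

For part 2, let $w=\delta/\gamma<1/\sqrt2$. Then $d(\delta\|\gamma)\ge\gamma(1-w+w\log w)$. The expression in parentheses decreases on $[0,1]$ and exceeds $0.0478$ at $w=1/\sqrt2$. Finally, $0.0478\,\gamma>\Delta/30$.

For part 3, the pair
$$\mathbf a=\Big(\tfrac{1-\delta+\Delta}2,\tfrac{1-\delta-\Delta}2,\delta\Big),\qquad \mathbf b=\Big(\tfrac{1-\gamma}2,\tfrac{1-\gamma}2,\gamma\Big)$$
is feasible, since $\Psi^2\ge\Delta^2/2+\gamma^2=\Delta^2$. The chain rule and the bound $D\le\chi^2$ give $D(\mathbf a\|\mathbf b)\le d(\delta\|\gamma)+\Delta^2/(1-\delta)$, and $\delta<1/3$. ∎

### C. Proof of Theorem 1

**Achievability for $\beta_{\max}$.** Assume $\mathrm H_i$. Except with probability $2\xi$, we have $\|\hat Q-Q\|\le\eta$ and $\|\hat P_i-P_i\|\le\eta$. For large $n$, an error then requires some $j\ne i$ with
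$$\|\hat P_j-\hat Q\|\le\delta+3\eta. \tag{9}$$

Condition on a testing sequence with $\|\hat Q-Q\|\le\eta$. Event (9) implies $\|\hat P_j-P_j\|\ge\Delta-2\delta-4\eta>\eta$. The indices in $\mathcal E(\hat Q)$ therefore contribute at most $L\xi$.

For $j\notin\mathcal E(\hat Q)$, take $\sigma$ from Lemma 2(d) with $T=\hat Q$. The function $k\sigma$ takes values in $[0,1]$ and has $P_j$-mean at least $\gamma-\eta$. Event (9) forces its empirical mean $\langle\hat P_j,\sigma\rangle$ to be at most $\delta+4\eta$. By Lemma 1(b),
$$\beta_{\max}\le(L+2)\xi+Me^{-Nd(\delta+4\eta\|\gamma-\eta)}.$$
For $R<\alpha d(\delta\|\gamma)$, this decays exponentially when $\eta$ is small.

**Achievability for $\beta_{\rm av}$.** By (7), we may also exclude $\mathcal B_i$, at an average cost of $L\xi$. Then (9) implies $i\notin\mathcal E(\hat P_j)$. Lemma 2(d) with $T=\hat P_j$ and the bound $\|\hat Q-P_i\|\le\delta+\eta$ give a nonnegative measure $\sigma'$ of norm one such that
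$$\langle\hat Q-\hat P_j,\sigma'\rangle\ge\gamma-\delta-3\eta>0 .$$
If $2\delta<\gamma$ and $6\eta<\gamma-2\delta$, this contradicts (9), and part 2 follows.

If $2\delta>\gamma$, then (6) and (9) give, for $j\notin\mathcal E(\hat Q)$,
$$\langle\hat P_j,\sigma\rangle\le p_\eta:=\eta+\sqrt{(\delta+3\eta)^2-(\gamma-\delta-3\eta)^2}.$$
Hence $\beta_{\rm av}\le(2L+2)\xi+Me^{-Nd(p_\eta\|\gamma-\eta)}$. Since $p_\eta\to\sqrt{\gamma(2\delta-\gamma)}$ as $\eta\downarrow0$, every rate below the threshold in part 3 is achieved.

**Converses.** Let $0\le p<q<1$ and $R>\alpha d(p\|q)$. Suppose that all classes, except possibly class $i$, have the form $P_j=(1-q)V+qG_j$ for a fixed distribution $V$. Each such training sequence draws exactly $\lfloor pN\rfloor$ samples from its second component with probability $e^{-Nd(p\|q)+o(N)}$. By independence, this happens for some $j\ne i$ with probability tending to one. Take the first such $j$, condition on the component labels, and apply Lemma 1(a) to each component. This yields, uniformly in $i$,
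$$\|\hat P_j-(1-p)V-pG_j\|\to0\quad\text{in probability}. \tag{10}$$

For part 1 with $\delta>0$, let $R>\alpha d(\delta\|\gamma)$. Choose $p\in(0,\delta)$ and $q\in(\gamma,1)$ with $R>\alpha d(p\|q)$, and set
$$P_1=G_0,\qquad P_j=(1-q)G_0+qG_j\ \ (j\ge2),\qquad Q=(1-\delta)G_0+\delta U .$$
By (8), this is an instance of $\mathrm H_1$ for small $\zeta$. Up to terms vanishing in probability, the statistic of class 1 is at least $\delta^2-4\zeta$. The statistic of the class in (10) is at most $(\delta-p)^2+p^2+4\zeta$, which is smaller when $\zeta$ is small. Thus $\beta_{\max}\to1$. For $\delta=0$, the converse follows from Theorem 3 and Proposition 1.

For part 3, let $R$ exceed the stated threshold. By continuity, there are $p>0$ and $q\in(\gamma,1)$ with $p^2+(q-\delta)^2<\delta^2$ and $R>\alpha d(p\|q)$. Let $P_j=(1-q)U+qG_j$ for all $j$, and under $\mathrm H_i$ let
$$Q=(1-q+\delta)U+(q-\delta)G_i .$$
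By (8), these instances are admissible for small $\zeta$. Asymptotically, the statistic of class $i$ is at least $\delta^2-4\zeta$, while that of the class in (10) is at most $p^2+(q-\delta)^2+4\zeta$. For small $\zeta$, it follows that $\beta_i\to1$ uniformly in $i$. ∎

### D. Proof of Theorem 2

Except with probability $\xi$, the testing sequence satisfies $\|\hat Q-Q\|\le\eta$. We condition on such a sequence. The windows and $\varrho$ are then fixed, and the training sequences remain independent.

**Step 1: Wrong classes are not accepted.** Call $j$ *far* if $\|P_j-Q\|\ge\Delta-\delta$. Under $\mathrm H_i$, every $j\ne i$ is far. If a far index satisfies the first condition in (5), then $\|\hat P_j-P_j\|\ge\Delta-2\delta-3\eta>\eta$. This has probability at most $\xi$.

Classify each probability measure $T$ by the cell of $T|_{A_s}$ in Lemma 2(a) and by an interval of length $\eta$ containing $\|T|_{A_s^c}\|$, for every $s\le J$. This gives at most $L':=(L\lceil1/\eta\rceil)^{J+1}$ cells of $\varrho$-diameter at most $\eta$. Fix one cell $\mathcal C$ and some $T_0\in\mathcal C$. For a sequence $y^N$ with empirical distribution $\hat P$, define
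$$E:=\{y^N:\hat P\in\mathcal C,\ \|\hat P-\hat Q\|\le\delta+2\eta\},\qquad F:=\{y^N:\varrho(\hat P,T_0)\le2\eta\}.$$
Let $p_j=P_j^N(E)$ and $q_j=P_j^N(F)$.

Split the $N$ coordinates into $B=\lceil4/\eta\rceil$ blocks, each of size at most $\eta N/2$. Changing one block changes $\hat P$ by at most $\eta$ in $\varrho$. Let $E_b$ be the set of sequences that fall in $E$ with positive probability when block $b$ is resampled from $P_j$. Then $E_b$ does not depend on block $b$, and $E_b\subseteq F$. By Fubini's theorem, $E\subseteq\bigcap_bE_b$ up to a null set. Lemma 1(d) gives $p_j\le q_j^{B/(B-1)}$. For far $j$, it follows that
$$p_j=p_j^{1/B}\,p_j^{1-1/B}\le\xi^{1/B}q_j .$$

If $j$ is accepted and $\hat P_j\in\mathcal C$, then $Y_j^N\in E$ and no other training sequence lies in $F$. The probability that this occurs for some far $j$ is at most
$$\sum_{j\text{ far}}p_j\prod_{j'\ne j}(1-q_{j'})\le\xi^{1/B}\sum_{j}q_j\prod_{j'\ne j}(1-q_{j'})\le\xi^{1/B}.$$
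The last step holds because the second sum is the probability that exactly one training sequence lies in $F$. Summing over the cells and removing the conditioning,
$$\Pr\{\text{some far index is accepted}\}\le\xi+L'\xi^{1/B}. \tag{11}$$
This proves part 1.

**Step 2: The average error probability.** Assume $\mathrm H_i$. Apply Lemma 1(a) to $\mathcal X$, to the windows and to their complements. Except with probability $(2J+3)\xi$, we have $\|\hat P_i-P_i\|\le\eta$ and $\varrho(\hat P_i,P_i)\le\eta$. In that case, $i$ is accepted unless some $j\ne i$ *blocks* it, by which we mean that $\varrho(\hat P_j,P_i)\le4\eta$.

Let $T$ be any probability measure with $\varrho(T,P_i)\le4\eta$. By Lemma 2(b), for all $s\le J$,
$$\|P_i|_{A_s^c}\|\le\delta+2\eta,\qquad\|T|_{A_s^c}\|\le\delta+6\eta. \tag{12}$$
Using (2), (4) and the identity $\gamma-\sqrt2\delta=(\Delta-2\delta)/\sqrt2$, we obtain
$$\|T-P_i\|\le4\eta+\sqrt2(\delta+6\eta)<\gamma-2\eta .$$
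If $j$ blocks $i$, this bound applies to $T=\hat P_j$. The triangle inequality and Lemma 2(b) then give
$$\|\hat P_j-P_j\|>\eta\qquad\text{and}\qquad i\in\mathcal E(\hat P_j). \tag{13}$$
Thus blocking implies $\mathcal B_i$, and part 2 follows from (7) and (11).

**Step 3: The maximal error probability.** By (13), the probability that some $j\in\mathcal E(\hat Q)$ blocks $i$ is at most $L\xi$. Now fix $j\notin\mathcal E(\hat Q)$ with $j\ne i$. We construct a four-letter channel $W$, which does not depend on the training samples, such that
$$\varrho(T,P_i)\le4\eta\quad\Longrightarrow\quad D(TW\|P_jW)\ge\Gamma_{9\eta}. \tag{14}$$
Lemma 1(c) and a union bound over $j$ then prove part 3.

*Choice of a window.* The shells $A_{s+1}\setminus A_s$, $0\le s<J$, are disjoint. One of them therefore has $(P_i+P_j)$-mass at most $2\eta^2$. For this $s$, write
$$A=A_s,\qquad\mu=(P_i-P_j)|_A,\qquad\nu_i=P_i|_{A^c},\qquad\nu_j=P_j|_{A^c}.$$
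Since $k\le\eta^2/2$ on $A_s\times A_{s+1}^c$,
$$\langle\mu,\nu_i-\nu_j\rangle\le\langle P_i|_A,\nu_i\rangle+\langle P_j|_A,\nu_j\rangle\le3\eta^2 .$$
Expanding $\|P_i-P_j\|^2\ge\Delta^2$ and using (2) gives
$$\sqrt{\|\mu\|^2+\|\nu_i\|^2+\|\nu_j\|^2}\ge\Delta-3\eta. \tag{15}$$
Also $\|\nu_j\|\ge\|P_j|_{A_J^c}\|\ge\gamma-\eta$.

*The channel.* Let $v=k\nu_j/\|\nu_j\|$, which takes values in $[0,1]$. Let $u=k\mu/\|\mu\|$, with $u=0$ if $\|\mu\|=0$. By (6) applied to point masses, there are $c_1,c_2\ge0$ with $c_1^2+c_2^2=1$ and $-c_2\le u\le c_1$. Put $\pi(z)=(z+c_2)/(c_1+c_2)$, so that
$$c_1\pi(z)-c_2(1-\pi(z))=z. \tag{16}$$
Define $W$ as follows.

- A point $x\in A$ goes to letter 1 with probability $\pi(u(x))$, and otherwise to letter 2.
- A point $x\notin A$ goes to letter 3 with probability $v(x)$, and otherwise to letter 4.

*Reduction to three letters.* Let $\varrho(T,P_i)\le4\eta$. Since $\int_{A^c}v\,dT\le\|T|_{A^c}\|\le T(A^c)$, there is $\theta\in[0,1]$ with
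$$(TW)_3+\theta\,(TW)_4=\|T|_{A^c}\| .$$
Apply a second channel that fixes letters 1, 2 and 3. It sends letter 4 to letter 3 with probability $\theta$. Otherwise it sends letter 4 to letter 1 or 2, in the proportions $\pi(0)$ and $1-\pi(0)$. Let $\mathbf a$ and $\mathbf b$ be the images of $TW$ and $P_jW$.

By construction and (12),
$$\|\nu_i\|-4\eta\le a_3\le\delta+6\eta,\qquad b_3\ge\int v\,d\nu_j=\|\nu_j\|\ge\gamma-\eta .$$
By the Cauchy–Schwarz inequality and (16),
$$\sqrt{(a_1-b_1)^2+(a_2-b_2)^2}\ge c_1(a_1-b_1)-c_2(a_2-b_2)=\int_Au\,d(T-P_j)\ge\|\mu\|-4\eta .$$
These bounds, (15) and the triangle inequality in $\mathbb R^3$ give
$$\Psi(\mathbf a,\mathbf b)\ge\Delta-3\eta-4\sqrt2\,\eta\ge\Delta-9\eta .$$
Thus $(\mathbf a,\mathbf b)$ is feasible for $\Gamma_{9\eta}$. By data processing, $D(TW\|P_jW)\ge D(\mathbf a\|\mathbf b)\ge\Gamma_{9\eta}$. Only the second channel depends on $T$, so (14) is proved. ∎

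### E. Proof of Theorem 3

Fix $R_1,R_2$ with $\alpha\Gamma<R_1<R_2<R$, and let $(\mathbf a,\mathbf b)$ attain the minimum in (3). Since $a_3<b_3$, we may assume by symmetry that $a_1>b_1$. The divergence is finite, so $b_1>0$. Moving a little mass from $b_1$ to $b_3$ gives a pair with
$$a_3\le\delta,\qquad b_3>\gamma,\qquad\Psi(\mathbf a,\mathbf b)>\Delta,\qquad\alpha D(\mathbf a\|\mathbf b)<R_1 .$$

For $i\in[M]$, let $\mathbb P_i$ be the law of the data when
$$\begin{aligned}
Q&=a_1G_{-1}+a_2G_0+a_3U,\\
P_i&=a_1G_{-1}+a_2G_0+a_3G_i,\\
P_j&=b_1G_{-1}+b_2G_0+b_3G_j\qquad(j\ne i).
\end{aligned}$$
By (8), $\|Q-P_i\|\le\delta$. For distinct $j,j'\ne i$, we also have $\|P_i-P_j\|^2\ge\Psi^2-4\zeta$ and $\|P_j-P_{j'}\|^2\ge2b_3^2-4\zeta$. For small $\zeta$, this is therefore an admissible instance of $\mathrm H_i$.

Let $\mathbb P_0$ be the law with the same $Q$ and with weights $\mathbf b$ in every class. Up to time $t$, the log-likelihood ratio $\log(d\mathbb P_i/d\mathbb P_0)$ involves only the $i$-th training sequence. Under $\mathbb P_i$, it is a sum of $\alpha t$ bounded i.i.d. terms with mean $D(\mathbf a\|\mathbf b)$. It exceeds $tR_1$ with probability at most $e^{-c't}$ for some $c'>0$. Hence
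$$\mathbb P_i\{\tau\le t,\phi=\mathrm H_i\}\le e^{-c't}+e^{tR_1}\,\mathbb P_0\{\tau\le t,\phi=\mathrm H_i\}.$$

The events on the right are disjoint over $i$, so one of them has $\mathbb P_0$-probability at most $1/M$. Take $t=\lfloor nR/R_2\rfloor\ge n$. For the corresponding index $i$,
$$1-\beta_{\max}\le\mathbb P_i\{\tau>t\}+e^{-c'n}+e^{-nR(1-R_1/R_2)} .$$
For a fixed-length test, the first term is zero. In general, Markov's inequality bounds it by $n/(t+1)\le R_2/R$. Letting $n\to\infty$ and then $R_2\downarrow\alpha\Gamma$ completes the proof. ∎

### F. Proof of Theorem 4

Under $\mathrm H_{\rm r}$, every index is far in the sense of Appendix D. The false alarm probability is therefore bounded by (11). Theorem 2 already counts the output $\mathrm H_{\rm r}$ as an error under $\mathrm H_i$, so $\bar C\ge\alpha\Gamma$. Theorem 3 gives the reverse inequality. ∎

It remains to verify the claim in Section IV about the test of [8]. Let $R>-\alpha\log(1-\gamma)$, and choose $q\in(\gamma,1)$ with $R>\alpha d(0\|q)$. Take $Q=P_0=G_0$ and $P_j=(1-q)G_0+qG_j$ for $j\in[M]$. By (8), this is a null instance for small $\zeta$. By (10) with $p=0$, some MMD statistic is below $\lambda$ with probability tending to one, which causes a false alarm.

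## References

[1] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, 1952.

[2] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, 1989.

[3] M. Haghifam, V. Y. F. Tan, and A. Khisti, "Sequential classification with empirically observed statistics," arXiv:1912.01170.

[4] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[5] H.-W. Hsu and I-H. Wang, "On binary statistical classification from mismatched empirically observed statistics," *IEEE ISIT*, 2020.

[6] Q. Li, T. Wang, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "Nonparametric composite hypothesis testing in an asymptotic regime," arXiv:1712.03296.

[7] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, 2012.

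[8] L. Zhu and L. Zhou, "Exponentially consistent statistical classification of continuous sequences with distribution uncertainty," arXiv:2410.21799.

[9] L. Zhu and L. Zhou, "Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences," arXiv:2601.19248.

[10] L. Zhou, "Exponentially consistent low complexity tests for statistical sequence matching," arXiv:2608.10455.

[11] P. R. Gerber, T. Jiang, Y. Polyanskiy, and R. Sun, "Kernel-based tests for likelihood-free hypothesis testing," arXiv:2308.09043.

[12] C.-Y. Hsu and S. Shekhar, "Classifier-based nonparametric sequential hypothesis testing," arXiv:2603.20135.

[13] P.-L. Lions, "The concentration-compactness principle in the calculus of variations. The locally compact case, part 1," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1984.

[14] C. Mukherjee and S. R. S. Varadhan, "Brownian occupation measures, compactness and large deviations," *Ann. Probab.*, 2016.

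[15] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *J. Mach. Learn. Res.*, 2010.

[16] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, 1992.

[17] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

[18] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
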